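# Learning a separating ball from multi-instance data: only the smaller of the two bag sizes matters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many labelled bags are needed to learn a ball in $\mathbb R^d$ when a bag is classified as positive if and only if it meets the ball. The known distribution-free bounds, like the VC dimension, grow with the logarithm of the largest bag size. We prove that, if positive and negative bags have at most $K_{+1}$ and $K_{-1}$ instances, only $K=\min\{K_{+1},K_{-1}\}$ matters. Let $d\ge2$ and $K_{+1}\ge2$, let the best ball have error at most $\eta$, and let $\eta,\varepsilon,\delta$ be below absolute constants. Then
$$\Theta\left(\frac{\eta+\varepsilon}{\varepsilon^2}\Big(d\ln\frac{K}{\eta+\varepsilon}+\ln\frac1\delta\Big)\right)$$
bags are necessary and sufficient to output, with probability $1-\delta$, a ball whose error is within $\varepsilon$ of the best. The bound is attained by the maximum-margin concentric balls of Carrizosa, Gordillo and Plastria, computed on a largest separable subsample with a fixed convention for ties and unbounded margins. If false positives are counted per instance, the bag sizes disappear from the bound. We also show that, for $d\ge3$, the hard-margin multi-instance support vector machine has a guarantee independent of $K_{+1}$ if and only if its norm is polyhedral.

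**Keywords:** Multi-Instance Learning, Sample Complexity, Margin Maximization, Reverse Convex Programming, Sample Compression.

## 1 Introduction

In a multi-instance problem, each object is a bag of feature vectors, and it is positive when one of these vectors lies in an unknown region. The labels do not reveal which vector is responsible. A large positive bag can therefore be fitted in many ways, most of them accidental, and one expects larger bags to demand more training data.

We show that this expectation fails for balls chosen by their margin. Once the negative bags have bounded size, the positive bags may be arbitrarily large at no statistical cost. The same holds with the two classes exchanged.

### 1.1 Origin of the problem and earlier contributions

The model is due to Dietterich, Lathrop and Lozano-Pérez [9]. Andrews et al. [1] adapted support vector machines to it. Carrizosa, Gordillo and Plastria [8] proposed two concentric balls, the inner one meeting all positive bags and the outer one avoiding all negative bags, and maximized the difference of the squared radii. They proved that, for data in general position, an optimum is generated by $d+2$ active instances, of which the positive ones come from different bags. They assessed the accuracy on new bags by experiment.

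The theory closest to our work falls into four groups.

- **Structured bags:** If all instances are independent and identically distributed, the problem reduces to learning with one-sided noise [3]. Bounds for bags that are manifolds of controlled geometry are given in [2]. We assume nothing about the structure of a bag.

- **Uniform convergence:** Sabato and Tishby [21] proved that a class of VC dimension $v$ has VC dimension $O(v\ln 2k)$ on bags of at most $k$ instances. They showed that this order is attained by hyperplanes; see also [10]. Their bounds for margin losses, and those using the average bag size, also grow with the size of the bags. To our knowledge, these are the best distribution-free guarantees available for our problem.

- **Sample compression:** A classifier that can be rebuilt from a few training objects generalizes [13]. The same principle underlies the scenario approach to convex programs [6]. For nonconvex programs, the number of objects needed is usually evaluated after the data are seen [7]. For noisy data, the general compression bound has a logarithmic factor that cannot always be removed [14].

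- **Reverse convex programming:** Ueing [23] observed that a local optimum under reverse convex constraints solves a convex program, in which the objective and the active constraints are reversed. See [5, 16] for later developments.

### 1.2 Some application fields

In drug design, the ball describes the conformations that bind. In object detection, it describes the image windows that contain the object. In both cases the region itself is wanted, and so we consider rules whose output is a ball. A rule with unrestricted output could label a very large bag by its cardinality alone, without locating any region.

Detectors are commonly trained with a bag of candidate positions for each positive example and with individual windows as negative examples [12]. This is the case $K_{-1}=1$, in which our bounds contain no bag size.

### 1.3 Our approach

The $d+2$ active instances of [8] describe an optimal ball, but naming an instance of a positive bag costs $\log_2K_{+1}$ bits. Our starting point is that these instances need not be named. The margin problem is a reverse convex program with one constraint for each positive *bag*, and Ueing's principle recovers the ball from the active bags alone. This yields error bounds that fail for arbitrary minimizers of the training error.

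Section 2 states the model and the main theorem. Section 3 describes the local optima. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 determines the norms for which maximum-margin hyperplanes behave in the same way. Section 7 treats errors counted per instance, the choice of the number of balls (a question raised in [8]), and a covering theorem. Section 8 concludes.

## 2 Modeling the problem

An object is a pair $Z=(X,Y)$, where $X\subset\mathbb R^d$ is a non-empty finite bag and $Y\in\{+1,-1\}$. The training sample $S=(Z_1,\dots,Z_n)$ consists of independent draws from a distribution $P$. We say that $P$ has *type* $(K_{+1},K_{-1})$ if bags with label $y$ have at most $K_y$ instances. The value $K_y=\infty$ means that there is no bound. Throughout,
$$K=\min\{K_{+1},K_{-1}\}<\infty,\qquad D=d+3,$$
and $c,C$ denote positive absolute constants.

A ball with center $x_0$ and radius $r$ is represented by $\theta=(x_0,s)\in\mathbb R^{d+1}$, where $s=r^2-\|x_0\|^2$. Put
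$$h_\theta(x)=s+2x_0^\top x-\|x\|^2,\qquad f_X(\theta)=\max_{x\in X}h_\theta(x).\tag{1}$$
The open ball is $\{x:h_\theta(x)>0\}$, and parameters with $s\le-\|x_0\|^2$ represent the empty ball. The function $h_\theta(x)$ is affine in $\theta$, so $f_X$ is convex. A bag is classified as positive if $f_X(\theta)>0$, and as negative otherwise.

Let $E_\theta$ be the set of objects misclassified by $\theta$, and let $\ell_\theta$ be its indicator. We write $P\varphi$ for the expectation of a function $\varphi$ and $P_n\varphi$ for its sample mean. The error, the training error and the best error are
$$R(\theta)=P\ell_\theta,\qquad R_n(\theta)=P_n\ell_\theta,\qquad R^*=\inf_\theta R(\theta).$$

### 2.1 Defining the optimization problem

The margin of $\theta$ on a subsample $J\subset\{1,\dots,n\}$ is
$$\Delta_J(\theta)=\min_{i\in J}\,Y_if_{X_i}(\theta).$$
This is the objective of [8]. When both labels occur, its maximum over $s$ is half the difference between the squared radii of the two concentric balls.

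The maximizer need not be unique, and the margin may be unbounded. We break ties by the smallest value of $\|\theta\|_\infty$ and then lexicographically. With $z=(\Delta,t,\theta)\in\mathbb R^D$, the problem becomes
$$\begin{array}{ll}\operatorname{lex\,max}&z\\ \text{s.t.}&Y_if_{X_i}(\theta)\ge\Delta,\quad i\in J,\\ &t\le\theta_j,\ \ t\le-\theta_j,\quad j=1,\dots,d+1.\end{array}\tag{2}$$
We may add the *cap* $\Delta\le1$. The cap and the constraints on $t$ are the $2d+3$ *auxiliary constraints*. A point of a set is a *local lexicographic maximum* if no nearby point of the set is lexicographically larger.

**Definition 2.1.** *A ball $\theta$ is locally optimal for $S$ if it is the $\theta$-part of a local lexicographic maximum of Problem (2), for some $J$, with or without the cap.*

**Lemma 2.1.**

1. *Problem (2) has a solution if the cap is imposed or $\Delta_J$ is bounded above. If some ball classifies all objects of $J$ correctly, so does this solution.*
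2. *Every strict local maximizer of $\Delta_J$ is locally optimal.*

*Proof.* The feasible set is a non-empty finite union of polyhedra, one for each choice of an instance from every positive bag. Hence $\Delta$ attains its maximum when it is bounded above. Among the maximizers, $t\le0$ attains its maximum for the same reason. The remaining set is compact, so it has a lexicographic maximum.

If $\theta$ classifies $J$ correctly, a small decrease of $s$ gives a positive margin. The solution then has $\Delta>0$ and classifies $J$ correctly.

Let $\theta^*$ be a strict local maximizer, and put $z^*=(\Delta_J(\theta^*),-\|\theta^*\|_\infty,\theta^*)$. A nearby feasible point with $\theta\ne\theta^*$ has a smaller first coordinate. A feasible point with $\theta=\theta^*$ is at most $z^*$ in every coordinate. □

The *maximum-margin rule* chooses a largest $J$ that some ball classifies correctly and solves Problem (2), imposing the cap only if $\Delta_J$ is unbounded. By Lemma 2.1, its output is locally optimal and minimizes $R_n$ over all balls. The rule does not use $K_{+1}$ or $K_{-1}$.

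### 2.2 The main result

Let $n^*(\varepsilon,\delta,\eta)$ be the least $n$ for which some rule, possibly randomized, has the following property. For every $P$ of type $(K_{+1},K_{-1})$ with $R^*\le\eta$, it outputs, with probability at least $1-\delta$, a ball of error at most $R^*+\varepsilon$.

**Theorem 2.1.** *Let $d\ge2$, $K_{+1}\ge2$, $0\le\eta\le1/8$, $0<\varepsilon\le1/64$ and $0<\delta\le1/8$. Then, with absolute implied constants,*
$$n^*(\varepsilon,\delta,\eta)=\Theta\left(\frac{\eta+\varepsilon}{\varepsilon^2}\Big(d\ln\frac{K}{\eta+\varepsilon}+\ln\frac1\delta\Big)\right).\tag{3}$$
*The upper bound is attained by the maximum-margin rule.*

The two halves of this statement are Theorems 4.2 and 5.1.

## 3 Necessary conditions for local optimality

**Lemma 3.1.** *Let $z^*$ be a local lexicographic maximum of the intersection of finitely many convex subsets of $\mathbb R^D$. Then $z^*$ is the lexicographic maximum of the intersection of at most $D$ of them.*

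*Proof.* The set $U=\{z:z>_{\rm lex}z^*\}$ is convex. If a point $z\in U$ belonged to the intersection, the whole segment $(z^*,z]$ would lie in both sets, contradicting local maximality. By Helly's theorem, at most $D+1$ sets, taken among $U$ and the given ones, have empty intersection. One of them is $U$, since the others contain $z^*$. □

The next lemma is Ueing's principle [23]. Its lexicographic form requires neither smoothness nor general position.

**Lemma 3.2.** *Let $g_1,\dots,g_m:\mathbb R^D\to\mathbb R$ be convex, and let $z^*$ be a local lexicographic maximum of $\{z:g_k(z)\ge0\ \forall k\}$. Then there is a set $\sigma$ of at most $D$ indices such that $z^*$ is the lexicographic minimum of $\{z:g_k(z)\le0\ \forall k\in\sigma\}$.*

*Proof.* For each $k$ with $g_k(z^*)=0$, take a subgradient $u_k$ at $z^*$, so that
$$g_k(z)\ge u_k^\top(z-z^*)\quad\text{for all }z.\tag{4}$$
Put $H_k=\{z:u_k^\top(z-z^*)\ge0\}$. The other constraints hold near $z^*$ by continuity. By (4), the points of $\bigcap H_k$ near $z^*$ are therefore feasible. By Lemma 3.1, $z^*$ is the lexicographic maximum of $\bigcap_{k\in\sigma}H_k$ for a set $\sigma$ of at most $D$ of these indices.

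Suppose that $g_k(z)\le0$ for all $k\in\sigma$. By (4), the reflected point $2z^*-z$ belongs to $\bigcap_{k\in\sigma}H_k$. Hence $2z^*-z\le_{\rm lex}z^*$, that is, $z\ge_{\rm lex}z^*$. Finally, $z^*$ itself satisfies the reversed constraints. □

Let $\Sigma_n$ be the family of all sets of at most $D$ *tags*, where a tag is an auxiliary constraint or a pair $(i,j)$ with $1\le i\le n$ and $1\le j\le K$. For $n\ge D$ there are at most $3nK$ tags, and so
$$|\Sigma_n|\le(3enK/D)^D.\tag{5}$$
Let $I(\sigma)$ be the set of indices $i$ that occur in $\sigma$. It has at most $D$ elements.

**Theorem 3.1.** *For samples of a given type, there are maps $S\mapsto\theta_\sigma$, $\sigma\in\Sigma_n$, with the following properties.*

1. *The ball $\theta_\sigma$ depends only on the objects $Z_i$ with $i\in I(\sigma)$.*
2. *Every locally optimal ball equals $\theta_\sigma$ for some $\sigma$.*
3. *For every ball $\theta$, some $\theta_\sigma$ classifies correctly all objects of $S$ that $\theta$ classifies correctly.*

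*Proof.* List each bag with at most $K$ instances as $x_{i1},\dots,x_{iK}$, with repetitions if necessary.

*Case $K=K_{-1}$.* Write each auxiliary constraint as $g(z)\ge0$ with $g$ affine. To the tag $(i,j)$ associate the convex function
$$g_{(i,j)}(z)=\begin{cases}f_{X_i}(\theta)-\Delta&\text{if }Y_i=+1,\\ -h_\theta(x_{ij})-\Delta&\text{if }Y_i=-1.\end{cases}$$
Let $\theta_\sigma$ be the $\theta$-part of the lexicographic minimum of $\{z:g_k(z)\le0\ \forall k\in\sigma\}$, and put $\theta_\sigma=0$ if this minimum does not exist. The feasible set of Problem (2) is defined by some of the inequalities $g_k\ge0$. Part 2 follows from Lemma 3.2.

*Case $K=K_{+1}<K_{-1}$.* To an auxiliary constraint associate its halfspace. To the tag $(i,j)$ associate the convex set
$$\{z:h_\theta(x_{ij})\ge\Delta\}\ \text{ if }Y_i=+1,\qquad\{z:f_{X_i}(\theta)\le-\Delta\}\ \text{ if }Y_i=-1.$$
Let $\theta_\sigma$ be the $\theta$-part of the lexicographic maximum of the intersection of the sets tagged by $\sigma$, again with default value $0$. Given a local lexicographic maximum $z^*$ of Problem (2), replace each positive bag by an instance that attains the maximum in (1) at $z^*$. The new feasible set contains $z^*$, is contained in the old one, and is an intersection of tagged sets. Part 2 follows from Lemma 3.1.

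In both cases part 1 holds by construction. For part 3, apply Lemma 2.1, with the cap, to the set $J$ of objects that $\theta$ classifies correctly, and use part 2. □

**Remark 3.1.** In the first case, the reversed program exchanges the classes. It looks for a ball that contains a few negative instances and avoids a few entire positive bags. Avoiding a bag is a convex condition, so no representative has to be chosen.

**Remark 3.2.** Each $\theta_\sigma$ is found by a lexicographic linear program with $D$ variables and at most $D\max_i|X_i|$ constraints. Enumerating $\Sigma_n$ thus minimizes $R_n$. It also maximizes the margin when the margin is bounded. The number of programs is exponential in $d$, but it does not depend on the larger bag size.

For bags of given sizes, the maps $\theta_\sigma$ are semialgebraic. The probability bounds below are finite or countable union bounds involving these maps, so measurability causes no difficulty.

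## 4 Upper bounds for the error

### 4.1 Arbitrary local optima

We use the standard compression argument [13] in the following form.

**Lemma 4.1.** *Fix $I\subset\{1,\dots,n\}$ and $u>0$. Let $\varphi$ be a function from objects to $[-1,1]$ that is chosen depending only on $(Z_i)_{i\in I}$. With probability at least $1-2e^{-u}$,*
$$|P\varphi-P_n\varphi|\le\sqrt{\frac{2uP\varphi^2}{n}}+\frac{u+2|I|}{n}.$$

*Proof.* Condition on $(Z_i)_{i\in I}$. The variables $\varphi(Z_i)-P\varphi$ with $i\notin I$ are independent, centered and bounded by $2$, with variance at most $P\varphi^2$. By Bernstein's inequality [4], their sum has absolute value at most $\sqrt{2nuP\varphi^2}+2u/3$ with the stated probability. Each term with $i\in I$ adds at most $2$. □

**Theorem 4.1.** *Let $n\ge D$, $0<\delta<1$ and $L=D\ln(3enK/D)+\ln(2/\delta)$. With probability at least $1-\delta$, every $\theta_\sigma$, and hence every locally optimal ball $\theta$, satisfies*
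$$R(\theta)\le R_n(\theta)+\sqrt{\frac{2R_n(\theta)L}{n}}+\frac{6L}{n}.\tag{6}$$

*Proof.* Apply Lemma 4.1 to each $\ell_{\theta_\sigma}$ with $u=L$, and use (5). Since $2D\le L$, we obtain $R\le a+b\sqrt R$, where $a=R_n+2L/n$ and $b=\sqrt{2L/n}$. Thus $\sqrt R\le b+\sqrt a$, and so $R\le a+b^2+b\sqrt a$. This gives (6). □

In particular, (6) holds for any strict local maximizer of the margin, whatever search procedure produced it.

### 4.2 Local optima with the fewest training errors

For noisy data, Theorem 4.1 loses a logarithmic factor compared with (3). To recover it, we show that the nearly best balls form a small set in the pseudometric
$$\rho(\theta,\theta')=P(E_\theta\,\triangle\,E_{\theta'})=P(\ell_\theta-\ell_{\theta'})^2.$$
The idea of approximating each fixed classifier by one of the outputs of a noise-free learner comes from the non-uniform covers of [17].

**Lemma 4.2.** *For $0<\alpha\le1$, let $W_\alpha=\{\theta:R(\theta)\le R^*+\alpha\}$. There is a set $N\subset W_\alpha$ with $|N|\le(33K/\alpha)^{2D}$ such that every member of $W_\alpha$ is within $\rho$-distance $6\alpha$ of $N$.*

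*Proof.* Draw an auxiliary sample of size $m=Dy$, where $y=\lceil64K/\alpha^2\rceil$. Fix $\theta\in W_\alpha$. For each $\sigma\in\Sigma_m$, condition on the objects indexed by $I(\sigma)$. If $P(E_{\theta_\sigma}\setminus E_\theta)>\alpha$, the probability that no other object falls in $E_{\theta_\sigma}\setminus E_\theta$ is at most $e^{-\alpha(m-D)}$. Since $\alpha y\ge8\sqrt{Ky}\ge1+\ln(6eKy)$, we have
$$|\Sigma_m|\,e^{-\alpha(m-D)}\le\big(3eKy\,e^{-\alpha(y-1)}\big)^D\le\tfrac12.$$

By part 3 of Theorem 3.1, there is always a $\sigma$ for which $E_{\theta_\sigma}\setminus E_\theta$ contains no object of the sample. With probability at least $1/2$, this set therefore has measure at most $\alpha$. In that case, because $R(\theta_\sigma)\ge R^*$,
$$\rho(\theta_\sigma,\theta)=2P(E_{\theta_\sigma}\setminus E_\theta)+R(\theta)-R(\theta_\sigma)\le3\alpha.$$

Now let $N\subset W_\alpha$ be finite, with all mutual distances larger than $6\alpha$. In expectation, at least $|N|/2$ of its members are within $3\alpha$ of some $\theta_\sigma$. No $\theta_\sigma$ is that close to two of them. Hence
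$$|N|\le2|\Sigma_m|\le2(195eK^2/\alpha^2)^D\le(33K/\alpha)^{2D}.$$
A maximal such $N$ has the required property. □

**Theorem 4.2.** *Let $R^*\le\eta$, $\varepsilon>0$, $\tau=\eta+\varepsilon\le1$ and $0<\delta<1$. Put $\Lambda=D\ln(eK/\tau)+\ln(1/\delta)$. There is an absolute constant $C$ such that, if $n\ge C\tau\Lambda/\varepsilon^2$, then with probability at least $1-\delta$ every $\theta_\sigma$ that minimizes $R_n$ has error at most $R^*+\varepsilon$. In particular, this holds for the output of the maximum-margin rule.*

*Proof.* We use chaining. Put $\alpha_j=2^{-j}\tau$, and let $q\ge0$ be the largest integer with $\alpha_q\ge\varepsilon$. For $0\le j\le q$, let $N_j$ be the set given by Lemma 4.2 for $\alpha_j$. For $\theta\in W_{\alpha_j}$, let $\pi_j(\theta)$ be the first member of $N_j$, in a fixed order, within distance $6\alpha_j$ of $\theta$. These choices do not depend on $S$.

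*Step 1: the sets $N_j$.* The functions of level $0$ are $\ell_v$, for $v\in N_0$. For $j\ge1$, the functions of level $j$ are $\ell_v-\ell_{\pi_{j-1}(v)}$, for $v\in N_j$. Every function $\varphi$ of level $j\ge0$ has $P\varphi^2\le12\alpha_j$. Apply Lemma 4.1 to each of them, with $I=\emptyset$ and
$$u_j=\ln\big(2^{j+3}|N_j|/\delta\big)\le9(j+1)\Lambda.$$
The total probability of failure is at most $\delta/2$.

For $v\in N_j$, the function $\ell_v$ is a sum of one function from each of the levels $0,\dots,j$. Hence, for all $v\in N_0\cup\dots\cup N_q$,
$$|R(v)-R_n(v)|\le\sum_{j=0}^q\left(\sqrt{\frac{24\alpha_ju_j}{n}}+\frac{u_j}{n}\right)=O\left(\sqrt{\frac{\tau\Lambda}{n}}+\frac{(q+1)^2\Lambda}{n}\right).$$
Since $(q+1)^2\le3\cdot2^q\le3\tau/\varepsilon$, this is at most $\varepsilon/4$ when $C$ is large.

*Step 2: a reference ball.* Fix $\theta^*$ with $R(\theta^*)\le R^*+\varepsilon/4$. Since $R(\theta^*)\le\tau$, Lemma 4.1 shows that, for large $C$ and with probability at least $1-\delta/4$,
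$$R_n(\theta^*)\le R^*+\varepsilon/2.\tag{7}$$

*Step 3: the balls $\theta_\sigma$.* Put $a_\sigma=R(\theta_\sigma)-R^*$ and define $\varphi_\sigma$ as follows.

- If $a_\sigma\le\varepsilon$, let $\varphi_\sigma=0$.
- If $\varepsilon<a_\sigma\le\tau$, take $j\le q$ with $\alpha_j/2<a_\sigma\le\alpha_j$, and let $\varphi_\sigma=\ell_{\theta_\sigma}-\ell_{\pi_j(\theta_\sigma)}$.
- If $a_\sigma>\tau$, let $\varphi_\sigma=\ell_{\theta_\sigma}$.

In each case $P\varphi_\sigma^2\le12a_\sigma$, and $\varphi_\sigma$ depends only on the objects indexed by $I(\sigma)$. Put $L'=D\ln(3enK/D)+\ln(8/\delta)$. By Lemma 4.1 and (5), with probability at least $1-\delta/4$,
$$|P\varphi_\sigma-P_n\varphi_\sigma|\le\sqrt{24a_\sigma L'/n}+2L'/n\quad\text{for all }\sigma.\tag{8}$$

The ratio $L'/n$ decreases for $n\ge D$. At $n=C\tau\Lambda/\varepsilon^2$ we have
$$\frac{3enK}{D}=3C\cdot\frac{eK}{\tau}\cdot\frac{\Lambda}{D}\cdot\Big(\frac\tau\varepsilon\Big)^2,$$
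which gives $L'\le(\ln(3C)+5)\Lambda\tau/\varepsilon$. Thus $L'/n\le(\ln(3C)+5)\varepsilon/C$ for all admissible $n$. For large $C$, the right side of (8) is then at most $a_\sigma/4$ whenever $a_\sigma>\varepsilon$.

Suppose that the events of the three steps hold. If $a_\sigma>\varepsilon$, then
$$R_n(\theta_\sigma)\ge R^*+a_\sigma-\frac{a_\sigma}4-\frac\varepsilon4>R^*+\frac\varepsilon2.$$
By (7), such a $\theta_\sigma$ does not minimize $R_n$. □

Under the hypotheses of Theorem 2.1, we have $\tau<1/e$ and $D\le5d/2$. Hence $D\ln(eK/\tau)\le5d\ln(K/\tau)$, and the upper bound in (3) follows.

## 5 A matching lower bound

In this section the hypotheses of Theorem 2.1 hold. We put $\tau=\eta+\varepsilon$ and $\mu=\eta+8\varepsilon$, so that $\tau\le\mu\le\min\{8\tau,1/4\}$.

**Definition 5.1.** *A $(b,M)$-configuration consists of $bM+2$ distinct objects that respect the type: objects $Z_{j,k}$, for $1\le j\le b$ and $1\le k\le M$, and two guards. They must satisfy two conditions.*

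*(a) For each $\omega\in\{1,\dots,M\}^b$, some ball misclassifies $Z_{1,\omega_1},\dots,Z_{b,\omega_b}$ and no other object of the configuration.*

*(b) A ball that classifies both guards correctly misclassifies, for each $j$, at least one $Z_{j,k}$.*

**Lemma 5.1.** *If a $(b,M)$-configuration exists with $2\le M\le1/(2\mu)$, then $n^*\ge c\mu b\ln M/\varepsilon^2$. If a $(1,2)$-configuration exists, then $n^*\ge c\mu\ln(1/\delta)/\varepsilon^2$.*

*Proof.* Let $P_\omega$ give mass $\eta/b$ to each $Z_{j,\omega_j}$ and mass $\mu/b$ to every other $Z_{j,k}$. The guards share the remaining mass equally, so each receives at least $1/4>\eta+\varepsilon$. By (a) and (b), $R^*=\eta$.

Given the output of a rule, let $\hat\omega_j$ be the first $k$ for which $Z_{j,k}$ is misclassified, or $1$ if there is none. An output of error at most $\eta+\varepsilon$ classifies the guards correctly. By (b), its error is at least
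$$\eta+\frac{8\varepsilon}{b}\,|\{j:\hat\omega_j\ne\omega_j\}|.$$
Hence at most $b/8$ coordinates of $\hat\omega$ are wrong.

Take $\omega$ uniformly at random, and let the rule have the required guarantee with $n$ objects. The average over $j$ of $\Pr(\hat\omega_j\ne\omega_j)$ is at most $1/8+\delta\le1/4$. Let $H_2$ be the binary entropy in natural units. The function $H_2(p)+p\ln(M-1)$ is concave, and it is increasing on $[0,1/2]$. Fano's inequality, applied to each coordinate, therefore bounds the conditional entropy of $\omega$ given $S$ by
$$b\Big(H_2(1/4)+\tfrac14\ln(M-1)\Big)\le\tfrac56\,b\ln M.$$
The last inequality holds at $M=2$, and the gap increases with $M$. Thus the mutual information between $\omega$ and $S$ is at least $\frac16b\ln M$.

Let $P_0$ give mass $\mu/b$ to every $Z_{j,k}$ and mass $(1-M\mu)/2\ge1/4$ to each guard. The mutual information is at most $n\max_\omega\mathrm{KL}(P_\omega\|P_0)$, and
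$$\mathrm{KL}(P_\omega\|P_0)\le\chi^2(P_\omega\|P_0)\le\frac{64\varepsilon^2}{\mu}+128\varepsilon^2\le\frac{96\varepsilon^2}{\mu}.$$
This proves the first claim.

For $b=1$ and $M=2$, the rule identifies $\omega$ with probability at least $1-\delta$. The Hellinger affinity of the two distributions is
$$A=1-(\sqrt\mu-\sqrt\eta)^2\ge1-64\varepsilon^2/\mu\ge e^{-128\varepsilon^2/\mu},$$
where we used $64\varepsilon^2/\mu\le\mu\le1/4$. The two error probabilities of any test sum to at least $A^{2n}/2$ (see [22, Chapter 2]). Hence $n\ge\mu\ln(1/(4\delta))/(256\varepsilon^2)$. Finally, $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. □

**Theorem 5.1.** *Under the hypotheses of Theorem 2.1,*
$$n^*\ge c\,\frac{\tau}{\varepsilon^2}\Big(d\ln\frac K\tau+\ln\frac1\delta\Big).$$

*Proof.* We give two configurations. The first forces the rule to find the rarest of $M$ objects, as in known lower bounds for proper learning (see e.g. [15]). The second adapts to balls the shattered set of [21].

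*A $(d-1,M)$-configuration, for any $M\ge2$.* Let $e_1,\dots,e_d$ be the standard basis. The guards are the negative bags $\{e_d\}$ and $\{-e_d\}$. For $j<d$, take the positive bags
$$X_{j,1}=\{e_j\},\qquad X_{j,k}=\Big\{-\frac{e_j}{k-1},\ ke_j\Big\}\ \ (1<k<M),\qquad X_{j,M}=\Big\{-\frac{e_j}{M-1}\Big\}.$$
A ball that avoids both guards has $s\le1$. Put $\psi(k)=k-1/k$. For $k\ge1$ we then have
$$h_\theta(ke_j)\le k\big(2x_{0,j}-\psi(k)\big),\qquad h_\theta(-e_j/k)\le\big(\psi(k)-2x_{0,j}\big)/k,$$
with equality if $s=1$.

The points $\psi(1)<\dots<\psi(M-1)$ divide the real line into $M$ closed intervals. The ball misses $X_{j,k}$ if $2x_{0,j}$ lies in the $k$-th interval, and for $s=1$ the converse holds too. This proves (b). For (a), take $s=1$ and $x_{0,d}=0$, and put $2x_{0,j}$ in the interior of the $\omega_j$-th interval.

*A $(\lfloor d/2\rfloor l,2)$-configuration, where $l=1+\lfloor\log_2K\rfloor$.* Take $\lfloor d/2\rfloor$ mutually orthogonal coordinate planes. In the $p$-th plane choose distinct unit vectors $u_{p,A}$, one for each $A\subset\{1,\dots,l\}$. The bags
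$$X_{p,i}=\{u_{p,A}:i\in A\},\qquad i=1,\dots,l,$$
have $2^{l-1}\le K$ instances. Each of them gives two objects, one with each label, so (b) holds. The guards are the negative bags $\{0\}$ and $\{3e_1\}$.

Given sets $A_p$, let $x_0=\sum_pu_{p,A_p}$ and $s=-1+\gamma$. Then
$$h_\theta(u_{p,A})=\gamma-2\big(1-u_{p,A}^\top u_{p,A_p}\big).$$
For small $\gamma>0$, this is positive exactly when $A=A_p$, and the ball avoids both guards. The ball meets $X_{p,i}$ if and only if $i\in A_p$, which proves (a). Keeping only one of these bags gives a $(1,2)$-configuration.

Apply Lemma 5.1 to the three configurations, with $M=\lfloor1/(2\mu)\rfloor$ in the first. Since $M\ge\max\{2,1/(32\tau)\}$, we have $\ln(1/\tau)\le6\ln M$. Hence $n^*$ is at least $c\tau/\varepsilon^2$ times each of $d\ln(1/\tau)$, $d\ln K$ and $\ln(1/\delta)$. □

This completes the proof of Theorem 2.1.

**Remark 5.1.** The upper bound fails for arbitrary minimizers of the training error. For the smaller class of balls of radius at most $1$, it fails for every rule.

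To see this, take the sites $2e_1,4e_1,\dots,2me_1$ and choose a hidden site uniformly. Every bag is positive. It contains the hidden site, and it contains each other site independently with probability $1/2$. An open ball of radius at most $1$ contains at most one site. Its error is $0$ if this is the hidden site, and at least $1/2$ otherwise.

Given $n$ bags, the hidden site is uniformly distributed among their common sites, whose number is $1+\mathrm{Bin}(m-1,2^{-n})$. Any rule finds it with probability at most the expected reciprocal of this number, which is at most $2^n/m$. Yet a unit ball around any common site makes no training errors.

## 6 Separating hyperplanes and the choice of the norm

Given a norm $\nu$ on $\mathbb R^d$, the hard-margin multi-instance support vector machine solves
$$\begin{array}{ll}\min\limits_{w,\beta}&\nu(w)\\ \text{s.t.}&Y_i\max\limits_{x\in X_i}(w^\top x+\beta)\ge1,\quad i=1,\dots,n.\end{array}\tag{9}$$
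A bag is classified as positive if $w^\top x+\beta>0$ for one of its instances. The Euclidean norm gives the hard-margin form of the MI-SVM of [1].

We need a variant of a theorem of Klee [18]. Call a hyperplane *admissible* for a convex body $B$ if it meets the interior of $B$ and does not contain the origin.

**Lemma 6.1.** *Let $d\ge3$, and let $B\subset\mathbb R^d$ be a compact convex set with $0$ in its interior. If $B\cap H$ is a polytope for every admissible $H$, then $B$ is a polytope.*

*Proof.* For $y\in B$, let $T(y)$ be the tangent cone, that is, the closure of the cone generated by $B-y$. If $H$ passes through $y$ and meets the interior of $B$, the tangent cone of $B\cap H$ at $y$ is $T(y)\cap(H-y)$ (see [20]). A polytope coincides near each of its points with its translated tangent cone. Hence, for an admissible $H$ through $y$,
$$y+v\in B\quad\text{for all sufficiently short }v\in T(y)\cap(H-y).\tag{10}$$

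Suppose that $B$ has infinitely many extreme points. Choose extreme points $v_k\to x$ with $v_k\ne x$ and $(v_k-x)/\|v_k-x\|\to u$. Then $x$ is a boundary point and $u\in T(x)$.

The line $x+\mathbb Ru$ misses the origin. Indeed, $x/\|x\|\notin T(x)$. If $u=-x/\|x\|$, the points $x+\|x\|(v_k-x)/\|v_k-x\|$ would tend to $0$ and eventually lie in $B$, so $v_k$ would not be extreme.

Since $d\ge3$, some interior point of $B$ lies outside the span of $x$ and $u$. The affine plane through this point and the line misses the origin, and it extends to an admissible hyperplane. By (10), $x+2\gamma u\in B$ for some $\gamma>0$. Put $y=x+\gamma u$, so that $\pm u\in T(y)$.

Choose an admissible hyperplane $H$ through $y$ that is not parallel to $u$. A small generic rotation about $y$ of a hyperplane through $y$ and $0$ will do. Write $v_k-x=t_ku+a_k$ with $a_k\in H-y$. Then $t_k>0$ for large $k$, $t_k\to0$ and $a_k/t_k\to0$. Moreover,
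$$a_k=(v_k-y)+(\gamma-t_k)u\in T(y).$$
By (10), for large $k$ the set $B$ contains the point
$$y+\gamma a_k/t_k=x+(\gamma/t_k)(v_k-x).$$
But $v_k$ lies strictly between $x$ and this point, a contradiction. □

The construction in part 2 below uses random subsets of exposed points, a device also used by Feldman [11] in stochastic convex optimization.

**Theorem 6.1.** *Let $d\ge3$, and let $B$ be the unit ball of $\nu$.*

1. *Suppose that $B$ is a polytope with $F$ facets. For every $P$ of type $(K_{+1},K_{-1})$, the following holds with probability at least $1-\delta$. If both labels occur in $S$ and Problem (9) is feasible, its lexicographically largest optimal solution has error at most*
$$C\,\frac{d\ln(nK+F)+\ln(1/\delta)}{n}.$$
2. *Suppose that $B$ is not a polytope. For every $n\ge10$ there is a distribution of type $(2^{n+2}+1,\,1)$, separable both by a hyperplane and by a ball, for which, with probability at least $0.9$, every optimal solution of Problem (9) has error at least $1/6$.*

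*Proof.* *Part 1.* When both labels occur, $\beta$ is bounded on each part of the feasible set where $w$ is bounded. So the optimal set is non-empty and compact. The chosen solution comes from the lexicographic maximum of $(t,w,\beta)\in\mathbb R^{d+2}$ under the constraints of (9) and $t\le-\nu(w)$. The last condition consists of $F$ linear inequalities, which we take as the auxiliary constraints.

Since $w^\top x+\beta$ is affine in the parameters, both cases in the proof of Theorem 3.1 apply. They recover the solution from at most $d+2$ of the $nK+F$ tags. The solution makes no training errors, and the bound follows from Lemma 4.1 as in Theorem 4.1.

*Part 2.* By Lemma 6.1, there is an admissible hyperplane $H=\{w:a^\top w=1\}$ such that $B\cap H$ is not a polytope. By Straszewicz's theorem [20], $B\cap H$ has infinitely many exposed points. Choose $m=2^{n+2}$ of them, $w_1,\dots,w_m$.

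Take a linear function whose unique maximizer on $B\cap H$ is $w_k$. Since $H$ meets the interior of $B$, we can add a Lagrange multiple of $a^\top w$ to obtain a non-zero linear function that is maximized over $B$ at $w_k$. After scaling, we obtain a vector $g_k$ with $g_k^\top w\le1$ on $B$, where equality holds within $B\cap H$ exactly at $w_k$. Put
$$x_k=\lambda g_k-(\lambda-1)a,\qquad\lambda>1.$$
Then
$$w\in B,\quad a^\top w\ge1,\quad x_k^\top w\ge1\qquad\Longleftrightarrow\qquad w=w_k.\tag{11}$$
For $j\ne k$ we have $x_j^\top w_k=1-\lambda(1-g_j^\top w_k)$. Take $\lambda$ so large that all these numbers are non-positive. Also take $\kappa>0$ with $\kappa a^\top w\le1/2$ on $B$.

The distribution gives probability $1/3$ to each of three kinds of objects:

- the negative bag $\{0\}$;
- the positive bag $\{2a\}$;
- a positive bag $\{2\kappa a\}\cup\{2x_k:k\in A\}$, where $A$ is a uniformly random subset of $\{1,\dots,m\}$.

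The halfspace $a^\top x>\kappa\|a\|^2$ and the open ball with center $2a$ and radius $2\|a\|$ both have error zero.

With probability at least $1-3(2/3)^n-e^{-4}>0.9$, all three kinds occur in $S$ and some index $k$ belongs to all the sampled sets $A$. Then $(w_k,-1)$ is feasible, so every optimal $(w,\beta)$ has $w\in B$.

The first kind of object forces $\beta\le-1$, and the second then forces $a^\top w\ge1$. The third forces $x_j^\top w\ge1$ for some $j$, since $\kappa a^\top w\le1/2$. By (11), $w=w_j$, and the bag $\{2a\}$ gives $\beta=-1$. This hyperplane misclassifies every bag of the third kind with $j\notin A$. These bags have total probability $1/6$. □

On the distributions of part 2, Theorem 4.1 bounds the error of the maximum-margin ball by $C(d\ln n+\ln(1/\delta))/n$, with probability at least $1-\delta$.

## 7 Extensions of the method

### 7.1 Counting false positives per instance

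Suppose that neither class has bounded bags. Charge $1$ for a positive bag that the ball misses, and charge a negative bag the fraction of its instances that lie in the ball. Let $R^\circ(\theta)$ be the expected charge.

**Corollary 7.1.** *Let $d,\eta,\varepsilon,\delta$ be as in Theorem 2.1. With $R^\circ$ in place of $R$, and with no bound on any bag, the sample complexity is given by (3) with $K=1$.*

*Proof.* Replace each negative bag by one of its instances, chosen uniformly and independently. This gives an independent sample from a distribution of type $(\infty,1)$ whose error function is $R^\circ$, and Theorem 4.2 applies. For the lower bound, note that $R^\circ=R$ when the negative bags are singletons. □

### 7.2 Choosing the number of balls

A union of $p$ balls classifies a bag as positive if the bag meets the union. The automatic selection of $p$ is proposed as a problem in [8]. Let $R_p^*$ be the infimum of the errors of such unions, let $n\ge D$, and put
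$$L_p=pD\ln(3enK/D)+\ln(2^{p+1}/\delta).$$
Select $p$ and balls $\theta_{\sigma_1},\dots,\theta_{\sigma_p}$ whose union minimizes
$$R_n+\sqrt{2R_nL_p/n}+6L_p/n.\tag{12}$$

**Theorem 7.1.** *With probability at least $1-2\delta$, the selected union has error at most*
$$\min_{p\ge1}\left\{R_p^*+C\left(\sqrt{\frac{R_p^*L_p}{n}}+\frac{L_p}{n}\right)\right\}.$$

*Proof.* There are $|\Sigma_n|^p$ tuples of length $p$, and each depends on at most $pD$ objects. By the proof of Theorem 4.1, expression (12) bounds the errors of all these unions, except with probability $2^{-p}\delta$.

For each $p$, also fix a union of $p$ balls with error at most $R_p^*+1/n$. By Lemma 4.1, its training error is at most $R_p^*+C(\sqrt{R_p^*L_p/n}+L_p/n)$, except with probability $2^{-p}\delta$. Replace each of its balls by the $\theta_\sigma$ of Theorem 3.1, part 3. A positive training bag that met some ball still does, and a negative one that avoided all balls still does. So the training error does not increase. Insert this tuple into (12), and sum the failure probabilities over $p$. □

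### 7.3 Covering by arbitrary convex sets

Lemma 3.2 also gives a covering theorem of $\varepsilon$-net type, although no VC dimension is bounded. In the language of location theory, it says how many random convex exclusion zones suffice to reveal that no site in a cube is safe. A related bound, on the number of components left uncovered by convex sets, is due to Kovalev [19].

**Theorem 7.2.** *Consider a probability distribution on a finite family of non-empty open convex subsets of $\mathbb R^d$. Suppose that every point of a closed cube $Q$ is covered with probability at least $\varepsilon$, where $0<\varepsilon\le1/2$. If*
$$n\ge\frac C\varepsilon\Big(d\ln\frac1\varepsilon+\ln\frac1\delta\Big),$$
*then $n$ independent draws cover $Q$ with probability at least $1-\delta$.*

*Proof.* Each set is $\{g<0\}$ for a finite convex function $g$, namely its gauge about one of its points, minus one. If the draws do not cover $Q$, the uncovered part is compact and has a lexicographic maximum. By Lemma 3.2, this point is determined by at most $d$ of the $n+2d$ constraints given by the draws and the facets of $Q$.

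Fix such a set of constraints and condition on the draws in it. If it determines a point of $Q$, this point escapes all the other draws with probability at most $e^{-\varepsilon(n-d)}$. The probability of not covering $Q$ is thus at most $(3en/d)^de^{-\varepsilon(n-d)}$, which is at most $\delta$ for large $C$. □

## 8 Conclusions and extensions

For $d\ge2$, $K_{+1}\ge2$ and small $\eta,\varepsilon,\delta$, we have determined up to constant factors the number of bags needed to learn a ball. It depends on the bag sizes only through the smaller one, and the margin of [8] attains it. When both classes have equally large bags and errors are counted per bag, the logarithmic dependence found in [21] remains necessary. When false positives are counted per instance, it disappears.

The choice of margin matters. A difference of squared radii is linear in the parameters and needs no curved normalization. For hyperplanes in dimension at least three, every non-polyhedral norm allows large positive bags to be overfitted.

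We have not determined the exact sample complexity for $d=1$ or for $K_{+1}=1$, where the upper bound still holds. We have also not analysed soft-margin objectives, and it would be useful to know whether Theorem 6.1 extends to them.
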